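\documentclass[a4paper,aps,pra,onecolumn,notitlepage,11pt]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\midp}{mid}

\begin{document}

\title{The worst-case distortion of information distances}
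\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Information distances, such as the variation of information between
clusterings and the algorithmic distance behind clustering by compression,
serve as general-purpose measures of dissimilarity. We ask how accurately they
can represent an arbitrary metric on $n$ points. We show that some metrics
require distortion $(\log n)^{1/2-o(1)}$, simultaneously for Shannon entropy,
Kolmogorov complexity and every other submodular measure of information,
however large the alphabets or strings. For linear information measures, which
include the rank metric over every field, we prove that the worst-case
distortion is $(\log n)^{1-o(1)}$, matching Bourgain's upper bound in the
exponent. Both results follow from inequalities that involve only pairs of
variables. In the opposite direction, we show that the worst-case distortion of
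a Hilbert space feature map on $n$ points with an information distance is
$\Theta(\log n)$.
\end{abstract}

\maketitle

\section{Introduction}

Many learning methods see their data only through a table of pairwise
distances. A standard way of producing such a table without domain knowledge is
to measure the information that each of two objects lacks about the other. With
Shannon entropy this gives the variation of information $H(X|Y)+H(Y|X)$, which
is used to compare clusterings \cite{Meila}. With Kolmogorov complexity it gives
the algorithmic information distance $\max\{K(x|y),K(y|x)\}$ \cite{Bennett},
on which clustering by compression is based \cite{Similarity,CV}. It is natural
to ask which geometries these distances can express, and how well they can be
replaced by the Euclidean distances that kernel methods require.

Hutter \cite{Hutter} began a systematic study of both questions. He showed that
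finite subsets of $\ell_1$ and of Euclidean space embed into the algorithmic
distance after rescaling, and that this distance is not Euclidean. He asked
whether every finite metric space can be embedded after rescaling. Hou
\cite{Hou} embedded all finite complete bipartite graphs and deduced that no
positive power of the distance is Euclidean. By Bourgain's theorem
\cite{Bourgain,LLR}, every $n$-point metric embeds into $\ell_1$ and into
Hilbert space with distortion $O(\log n)$. So the loss in either direction is at
most logarithmic. Our aim is to find out how much of this loss is necessary.

The usual lower bound methods do not apply to embeddings \emph{into}
information distances. Counting arguments fail because alphabets and strings
may be arbitrarily large. The Poincar\'e inequality for expanders, which
settles the case of $\ell_1$ \cite{LLR}, is false for information distances, as
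we will see in Sec.~\ref{sec:kernels}.

We use instead the fact that the information in single objects and pairs must
extend to a submodular function on all finite sets of objects. Eliminating the
values on larger sets leaves linear constraints on the distances. Such
projections have been computed for small numbers of variables in work on
marginal problems and causal inference \cite{FritzChaves,Chaves}. The
constraints needed here involve very many variables, and we obtain them by
geometric arguments.

\subsection{Results}

Section~\ref{sec:framework} sets up a common language for the different
measures of information. Section~\ref{sec:procedure} gives a procedure that
turns one inequality into an infinite family of metrics that are hard to embed.
We then prove three bounds.

In Sec.~\ref{sec:general} we show that some $n$-point metrics need distortion
$(\log n)^{1/2-o(1)}$ in every information distance
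(Theorem~\ref{thm:general}). The answer to Hutter's question is thus negative
by a polylogarithmic factor. The bound persists for the normalized Shannon
distance.

In Sec.~\ref{sec:linear} we treat objects that are linear functions of a hidden
vector, over any field and in any dimension. Here we determine the exponent:
the worst-case distortion is $(\log n)^{1-o(1)}$ (Theorem~\ref{thm:linear}).

In Sec.~\ref{sec:kernels} we show that embedding $n$ points with an information
distance into Hilbert space or $\ell_1$ costs $\Theta(\log n)$ in the worst
case (Theorem~\ref{thm:kernels}). This is the optimal quantitative form of the
non-Euclidean behavior found in \cite{Hutter,Hou}.

We do not determine the exponent for general information distances, which our
results place between $1/2$ and $1$. Section~\ref{sec:limits} shows that the
inequality used in the linear case does not follow from submodularity.

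\section{The submodular description of information distances}
\label{sec:framework}

\subsection{Information functions}

\begin{definition}
An \emph{information function} on a set $T$ is a real function $h$ on the
nonempty finite subsets of $T$ such that
\begin{align*}
h(A)&\le h(B) &&\text{if } A\subseteq B,\\
h(A\cup B)+h(A\cap B)&\le h(A)+h(B) &&\text{if } A\cap B\ne\emptyset .
\end{align*}
We write $h(A|B)=h(A\cup B)-h(B)$. The \emph{information distance} of $h$ is
\[
d_h(x,y)=h(x|y)+h(y|x).
\]
\end{definition}

We omit braces around small sets. The axioms say that $h(A|B)$ is nonnegative
and does not increase when $B$ grows. Hence $h(A\cup A'|B)\le h(A|B)+h(A'|B)$
and $h(z|x)\le h(y|x)+h(z|y)$, so $d_h$ is a pseudometric. Using the maximum of
the two terms in place of their sum changes $d_h$ by a factor of at most two,
which does not affect our asymptotic bounds.

Information functions are closed under nonnegative combinations, pointwise
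limits, and addition of constants. If $\phi:T'\to T$ is any map, then
$S\mapsto h(\phi(S))$ is an information function on $T'$. Closely related
functions are studied under the name of submodular diversities \cite{BT2}.

We denote the class of all information distances by $\cP$. The basic example is
the joint entropy $h(S)=H((X_x)_{x\in S})$ of finite-valued random variables.

A second example is $h(S)=\dim\sum_{x\in S}U_x$, where the $U_x$ are subspaces
of a finite-dimensional vector space. Its distance is
\begin{equation}\label{eq:subspace}
d_h(x,y)=\dim(U_x+U_y)-\dim(U_x\cap U_y).
\end{equation}
Nonnegative combinations of such distances, over arbitrary fields, form the
class $\cL$ of \emph{linear} information distances. Over $\F_2$, the function
$h$ is the entropy of the restrictions $X_x=\omega|_{U_x}$ of a uniformly random
linear functional $\omega$. If $U_x$ is the graph of a matrix $M_x$, then
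\eqref{eq:subspace} equals $2\rank(M_x-M_y)$.

\subsection{Kolmogorov complexity}

Prefix complexity satisfies the axioms up to logarithmic errors
\cite{HRSV,LV}. The strings in an embedding may be far longer than their mutual
distances, so we need a version of this fact that does not involve lengths.

\begin{lemma}\label{lem:strings}
Let $T$ be finite, and let $\phi_s:T\to\{0,1\}^*$, $s=1,2,\dots$, satisfy
$K(\phi_s(x)|\phi_s(y))=O(s)$ for all $x,y$. There is an information function
$h$ on $T$ such that, along a subsequence,
$K(\phi_s(x)|\phi_s(y))/s\to h(x|y)$ for all $x,y$.
\end{lemma}

\begin{proof}
Write $K_s(A|B)$ for the conditional complexity of the tuples of strings
indexed by nonempty $A,B\subseteq T$. All these numbers are $O(s)$. We use the
conditional form of symmetry of information \cite{LV},
\[
K(a,b|c)=K(a|c)+K(b|a,c)+O\big(\log(2+K(a,b|c))\big).
\]
For $A\subseteq B$ it gives $K_s(T|A)=K_s(B|A)+K_s(T|B)+O(\log s)$. Thus
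$h_s(A)=-K_s(T|A)/s$ satisfies $h_s(B)-h_s(A)=K_s(B|A)/s+o(1)$. Let $h$ be a
subsequential limit of the bounded sequence $h_s$. It is monotone and has the
required conditional values. It is submodular because
$K_s(A\cup B|B)\le K_s(A|A\cap B)+O(1)$.
\end{proof}

\subsection{Distortion}

A finite metric space $(T,\rho)$ embeds into a class $\cC$ with
\emph{distortion} $D$ if there are a pseudometric $d\in\cC$ on $T$ and a number
$\lambda>0$ with $\lambda\rho\le d\le D\lambda\rho$. Let $D_{\cC}(n)$ be the
supremum, over metric spaces with at most $n$ points, of the infimum of such
$D$.

Every finite $\ell_1$ metric is a nonnegative combination of cut metrics. A cut
metric belongs to $\cL$, as one sees by assigning distinct lines to its two
sides. Bourgain's theorem therefore gives
\begin{equation}\label{eq:bourgain}
D_{\cP}(n)\le D_{\cL}(n)=O(\log n).
\end{equation}

Lower bounds for $\cP$ also apply to strings. Suppose that the algorithmic
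distance between $\phi_s(x)$ and $\phi_s(y)$ lies between $s\rho(x,y)-o(s)$ and
$Ds\rho(x,y)+o(s)$. Then Lemma~\ref{lem:strings} embeds $\rho$ into $\cP$ with
distortion $2D$. The scale-embeddings of \cite{Hutter} are a special case, with
$D=1$.

\section{From one inequality to a family of hard metrics}
\label{sec:procedure}

For a pseudometric $d$ on a finite abelian group $\Gamma$, put
$\bar d(v)=\E_x\, d(x,x+v)$. All expectations in this paper are with respect to
uniform distributions, and $\eps$ ranges over $\{-1,1\}^k$.

\begin{definition}
Let $k\ge1$, and let $\ell\ge2$ be even. A class $\cC$ satisfies the
\emph{cube inequality} with parameters $(k,\ell,B)$ if
\begin{equation}\label{eq:cube}
\frac1k\sum_{j=1}^k\bar d(\ell v_j)\le
B\;\E_\eps\,\bar d\Big(\sum_{j=1}^k\eps_jv_j\Big)
\end{equation}
for every finite abelian group $\Gamma$, every $d\in\cC$ on $\Gamma$, and all
$v_1,\dots,v_k\in\Gamma$.
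\end{definition}

This is a form of the metric cotype inequality of Mendel and Naor \cite{MN}.
Since $2v_j$ is the difference of two signed sums, the triangle inequality
gives \eqref{eq:cube} with $B=\ell$. Any improvement on that value can be
amplified. Fix $t\ge1$ and let $R=\ell^t$.

\begin{description}
\item[Step 1] \emph{Take a tensor power.} In the lattice
$\Lambda=(\Z^k)^{\otimes t}\cong\Z^{k^t}$, let $\cG$ be the set of products
$\eps^1\otimes\dots\otimes\eps^t$ of sign vectors. Denote the standard basis
vectors by $e_J$, where $J\in\{1,\dots,k\}^t$.
\item[Step 2] \emph{Pass to a small finite group.} Choose a homomorphism
$\pi:\Lambda\to\Gamma$ such that no $\pi(Re_J)$ is a sum of fewer than $R$
elements of $\pi(\cG)$. The empty sum is included.
\item[Step 3] \emph{Take the truncated word metric.} Let $\rho(x,y)$ be the
least number of elements of $\pi(\cG)$ with sum $y-x$, if this is less than
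$R$. Otherwise let $\rho(x,y)=R$. This is a metric because $\cG=-\cG$.
\end{description}

Iteration of cotype inequalities also goes back to \cite{MN}. What matters here
is that $\cG$ has at most $2^{kt}$ elements, although $\Lambda$ has rank $k^t$.
This allows $\Gamma$ to be very small.

\begin{prop}\label{prop:amplify}
Suppose that $\cC$ satisfies the cube inequality with parameters $(k,\ell,B)$.
For every $t\ge1$, Step 2 can be carried out with
\begin{equation}\label{eq:size}
\log_2|\Gamma|\le\min\big\{k^t\log_2(2\ell^t),\ 4kt\,\ell^t\big\},
\end{equation}
and every embedding of $(\Gamma,\rho)$ into $\cC$ has distortion at least
$(\ell/B)^t$.
\end{prop}

\begin{proof}
Call a vector \emph{forbidden} if it has the form $Re_J-w$, where $w$ is a sum
of fewer than $R$ elements of $\cG$. Step 2 requires that $\pi$ vanish on no
forbidden vector. The $J$-th coordinate of $Re_J-w$ lies in
$\{1,\dots,2R-1\}$. So coordinatewise reduction modulo $2R$ works, which gives
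the first bound in \eqref{eq:size}.

The number of forbidden vectors is at most
$k^t(2^{kt}+1)^{R-1}\le M:=k^t2^{(kt+1)R}$. Choose a prime $p$ with
$M<p\le2M$. As $p>2R$, each forbidden vector is nonzero modulo $p$. A uniformly
random homomorphism $\Lambda\to\Z/p\Z$ therefore vanishes on it with
probability $1/p$. By the union bound, some homomorphism vanishes on none of
them. Since $\log_2p\le1+t\log_2k+(kt+1)R\le4ktR$, this gives the second bound.

Now let $d\in\cC$ be a pseudometric on $\Gamma$. For $0\le s\le t$ put
\[
a_s=\E\;\bar d\big(\pi(\ell^s\,e_{j_1}\otimes\dots\otimes e_{j_s}\otimes
\eps^{s+1}\otimes\dots\otimes\eps^t)\big),
\]
where all indices and sign vectors are independent. For $s\ge1$, fix
$j_1,\dots,j_{s-1}$ and $\eps^{s+1},\dots,\eps^t$, and apply \eqref{eq:cube} to
\[
v_j=\pi(\ell^{s-1}e_{j_1}\otimes\dots\otimes e_{j_{s-1}}\otimes e_j\otimes
\eps^{s+1}\otimes\dots\otimes\eps^t).
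\]
Averaging gives $a_s\le Ba_{s-1}$, and hence
\begin{equation}\label{eq:iterated}
\E_J\,\bar d(\pi(Re_J))\le B^t\max_{g\in\cG}\bar d(\pi(g)).
\end{equation}
If $\lambda\rho\le d\le D\lambda\rho$, the left side is at least $\lambda R$
and the right side is at most $B^tD\lambda$.
\end{proof}

\section{Distortion bounds}

\subsection{General information distances}
\label{sec:general}

\begin{theorem}\label{thm:general}
$D_{\cP}(n)\ge(\log n)^{1/2-o(1)}$. In particular, this lower bound holds for
the variation of information and for the algorithmic information distance.
\end{theorem}

The geometric input is the following lemma, proved in the supplemental
material.

\begin{lemma}\label{lem:flat}
Let $\delta$ be an information function on $\R^k$ with
$\delta(aS+b)=a\,\delta(S)$ for all $a>0$ and $b\in\R^k$. Then there is a
finite nonnegative measure $\mu$ on the unit sphere such that
$d_\delta(0,v)=\int|\ip uv|\,d\mu(u)$ for all $v$.
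\end{lemma}

We turn it into a cube inequality by averaging over translations and scales, a
standard device in the nonlinear theory of Banach spaces \cite{BL}. The
Markov--Kakutani theorem states that a commuting family of continuous affine
self-maps of a nonempty compact convex set, in a locally convex space, has a
common fixed point.

\begin{prop}\label{prop:general}
For every $k$ there is an even $\ell\ge k$ such that $\cP$ satisfies the cube
inequality with parameters $(k,\ell,2\ell/\sqrt k)$.
\end{prop}

\begin{proof}
Suppose not. Let $\Lambda_0\subseteq\Z^k$ be the lattice generated by the sign
vectors. It contains each $2e_j$. Let $\mathcal K$ be the set of
translation-invariant information functions $h$ on $\Lambda_0$ that vanish on
singletons and satisfy
\begin{equation}\label{eq:K}
\E_\eps\,d_h(0,\eps)\le1,\qquad
\frac1k\sum_{j=1}^k d_h(0,2se_j)\ge\frac{4s}{\sqrt k}\quad(s=1,2,\dots).
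\end{equation}
The first condition gives $d_h(0,\eps)\le2^k$. For $x_0\in S$ we have
$0\le h(S)\le\sum_{x\in S}d_h(x_0,x)$, so this condition bounds $h(S)$ in terms
of $S$ alone. Hence $\mathcal K$ is convex and compact under pointwise
convergence.

\emph{The set $\mathcal K$ is nonempty.} For each $r\ge k$, the cube inequality
with $\ell=2\cdot r!$ is violated by some $\Gamma$, $h$ and $v_1,\dots,v_k$.
Let $\phi:\Z^k\to\Gamma$ be the homomorphism with $\phi(e_j)=v_j$, and set
\[
h_r(S)=\E_x\big[h(x+\phi(S))-h(x)\big]\qquad(S\subseteq\Lambda_0).
\]
This is a translation-invariant information function that vanishes on
singletons, and $d_{h_r}(0,v)=\bar d_h(\phi(v))$. The number
$\E_\eps d_{h_r}(0,\eps)$ is positive, since otherwise $d_{h_r}$ would vanish
and there would be no violation. Rescale $h_r$ so that this number is $1$. For
$s\le r$, the triangle inequality gives
$d_{h_r}(0,\ell e_j)\le(r!/s)\,d_{h_r}(0,2se_j)$. So the violation implies the
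second condition in \eqref{eq:K} for all $s\le r$. A pointwise subsequential
limit of the $h_r$ lies in $\mathcal K$.

\emph{Some member of $\mathcal K$ is homogeneous.} For a positive integer $m$,
consider the map that sends $h$ to the function $S\mapsto h(mS)/m$. It
preserves the first condition in \eqref{eq:K} by the triangle inequality. It
preserves the second because that condition holds with $ms$ in place of $s$.
These maps are continuous and affine, and they commute. Hence some
$\delta\in\mathcal K$ satisfies $\delta(mS)=m\delta(S)$ for all $m$.

Extend $\delta$ to finite subsets of $\Q^k$ by $\delta(S)=\delta(mS)/m$, for
any $m$ with $mS\subseteq\Lambda_0$. The function $v\mapsto d_\delta(0,v)$ is a
seminorm on $\Q^k$, and
\[
|\delta(x_1,\dots,x_q)-\delta(y_1,\dots,y_q)|\le\sum_{i=1}^q d_\delta(x_i,y_i).
\]
So $\delta$ extends by continuity to finite subsets of $\R^k$. The axioms,
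translation invariance and homogeneity all pass to the limit.

\emph{Conclusion.} Let $\mu$ be the measure given by Lemma~\ref{lem:flat}.
Khintchine's inequality states that $\E_\eps|\ip u\eps|\ge\|u\|_2/\sqrt3$, and
this is at least $\|u\|_1/\sqrt{3k}$. Using \eqref{eq:K} with $s=1$, we get
\[
1\ge\E_\eps\int|\ip u\eps|\,d\mu(u)
\ge\frac1{\sqrt{3k}}\sum_{j=1}^k d_\delta(0,e_j)
\ge\frac{2\sqrt k}{\sqrt{3k}}>1,
\]
a contradiction.
\end{proof}

The argument gives no bound on $\ell$ in terms of $k$. None is needed, since
the first bound in \eqref{eq:size} depends on $\ell$ only through a logarithm.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $k>4$ and the corresponding $\ell$. For large $n$, let $t$ be the largest
integer with $k^t\log_2(2\ell^t)\le\log_2n$. Then
$k^t\ge c_k\log n/\log\log n$ for a constant $c_k>0$.
Propositions~\ref{prop:amplify} and~\ref{prop:general} give
\[
D_{\cP}(n)\ge\Big(\frac{\sqrt k}2\Big)^t
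\ge\Big(\frac{c_k\log n}{\log\log n}\Big)^{\frac12-\frac1{\log_2k}}.
\]
As $k$ is arbitrary,
$\liminf_{n\to\infty}\log D_{\cP}(n)/\log\log n\ge1/2$.
\end{proof}

In applications, information distances are often normalized
\cite{Similarity,CV}. This does not remove the obstruction.

\begin{corollary}
The bound $(\log n)^{1/2-o(1)}$ also holds for embeddings into nonconstant
finite-valued random variables with the distance
\[
\nu(X,Y)=\frac{\max\{H(X|Y),H(Y|X)\}}{\max\{H(X),H(Y)\}}.
\]
\end{corollary}

\begin{proof}
Take the same space $(\Gamma,\rho)$, and suppose that
$\lambda\rho\le\nu\le D\lambda\rho$. Since $\nu\le1$, we have $\lambda R\le1$.
If $D\lambda>1/2$, then $D>R/2\ge k^t/2$ and we are done. So assume that
$D\lambda\le1/2$.

An increasing concave function of an information function is again an
information function. Let $d$ be the distance of $\ln H$. If $H(X)\le H(Y)$,
then $H(X,Y)=H(X)+\nu H(Y)$ and $H(X)\ge(1-\nu)H(Y)$. It follows that
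\[
\ln(1+\nu)\le d\le-2\ln(1-\nu).
\]
Thus $d\ge\nu/2$ always, and $d\le4\nu$ when $\nu\le1/2$. Now
\eqref{eq:iterated} gives $\lambda R/2\le4B^tD\lambda$, so
$D\ge(\sqrt k/2)^t/8$.
\end{proof}

\subsection{Linear information distances}
\label{sec:linear}

\begin{theorem}\label{thm:linear}
There is a constant $C$ such that, for all large $n$,
\[
2^{-C\sqrt{\log\log n}}\,\log n\;\le\;D_{\cL}(n)\;\le\;C\log n.
\]
In particular, the lower bound holds for embeddings into the rank metric on
matrices of any size over any field.
\end{theorem}

We need a cube inequality in which $B$ stays bounded as $\ell$ grows. It comes
from nonpositive curvature. In a CAT(0) space $(Y,\sigma)$, any two points have
a unique midpoint, and \cite{BH}
\begin{align}
\sigma(z,\midp(p,q))^2&\le\tfrac12\sigma(z,p)^2+\tfrac12\sigma(z,q)^2
-\tfrac14\sigma(p,q)^2,\label{eq:CN}\\
\sigma(\midp(p,q),\midp(p',q'))&\le\tfrac12\sigma(p,p')+\tfrac12\sigma(q,q').
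\label{eq:convex}
\end{align}

We use the following known result \cite{HKS,CCHO}; see also \cite{HH}. The
subspaces of a finite-dimensional vector space are the vertices of a CAT(0)
space $(Y,\sigma)$, called the orthoscheme complex. For each basis, the
coordinate subspaces are the vertices of an isometrically embedded Euclidean
unit cube, with a subspace placed at the indicator vector of its basis
elements. Any two subspaces are coordinate subspaces for a common basis. Hence
the distance \eqref{eq:subspace} equals $\sigma(U_x,U_y)^2$.

The next lemma is a version of the sharp metric cotype inequality of Eskenazis,
Mendel and Naor \cite{EMN}, applied to this space. We include a short proof of
the form we need, adapting their martingale argument.

\begin{lemma}\label{lem:linear}
For every $k$ and every even $\ell\ge2$, the class $\cL$ satisfies the cube
inequality with $B=4+\ell^2/k$.
\end{lemma}

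\begin{proof}
Since \eqref{eq:cube} is linear in $d$, it suffices to treat
$d(x,y)=\sigma(f(x),f(y))^2$ for a map $f:\Gamma\to Y$. For maps
$g,g':\Gamma\to Y$ write
\[
\Delta(g,g')=\big(\E_x\,\sigma(g(x),g'(x))^2\big)^{1/2},\qquad
\Delta_g(v)=\Delta\big(g,g(\cdot+v)\big).
\]
Then $\Delta$ is a metric, and $\bar d(v)=\Delta_f(v)^2$. Define $f_0=f$ and
\[
f_j(x)=\midp\big(f_{j-1}(x+v_j),f_{j-1}(x-v_j)\big),\qquad
b_j=\E_{x,\eps}\,\sigma\Big(f(x),f_j\big(x+\textstyle\sum_{i>j}\eps_iv_i\big)\Big)^2 .
\]
By \eqref{eq:CN}, $b_j\le b_{j-1}-\frac14\Delta_{f_{j-1}}(2v_j)^2$. By
\eqref{eq:convex}, $\Delta_{f_j}(v)\le\Delta_{f_{j-1}}(v)$ for every $v$.
Summing over $j$ and writing $g=f_k$, we obtain
\begin{equation}\label{eq:energy}
\Delta(f,g)^2+\frac14\sum_{j=1}^k\Delta_g(2v_j)^2\le b_0
=\E_\eps\,\bar d\Big(\sum_j\eps_jv_j\Big).
\end{equation}
The triangle inequality gives
$\Delta_f(\ell v_j)\le2\Delta(f,g)+\frac\ell2\Delta_g(2v_j)$. By
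Cauchy--Schwarz,
\[
\bar d(\ell v_j)\le\Big(4+\frac{\ell^2}k\Big)
\Big(\Delta(f,g)^2+\frac k4\Delta_g(2v_j)^2\Big).
\]
Average over $j$ and apply \eqref{eq:energy}.
\end{proof}

Applied directly to a discrete torus, Lemma~\ref{lem:linear} gives only the
exponent $1/2$. The exponent $1$ comes from the small group in
Proposition~\ref{prop:amplify}.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The upper bound is \eqref{eq:bourgain}. For the lower bound, take $\ell=2^t$
and $k=\ell^2$, so that $B=5$. Proposition~\ref{prop:amplify} yields a metric
space with $\log_2|\Gamma|\le4t\,2^{t^2+2t}$ that needs distortion at least
$2^{t^2}5^{-t}$. Let $t$ be the largest integer with
$4t\,2^{t^2+2t}\le\log_2n$. Then $t\le\sqrt{\log_2\log_2n}$ and
$\log_2n\le2^{t^2+O(t)}$. The distortion is therefore at least
$2^{-O(t)}\log_2n$.
\end{proof}

Lemma~\ref{lem:linear} was proved for the squared distance of any CAT(0) space.
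By \eqref{eq:iterated}, an embedding of $(\Gamma,\rho)$ into such a space with
distortion $D$ has $R^2\le5^tD^2$. So the same metrics need distortion
$(\log n)^{1-o(1)}$ in every CAT(0) space.

\subsection{Feature maps and kernels}
\label{sec:kernels}

We now reverse the direction and ask how well an information distance can be
represented by vectors.

\begin{theorem}\label{thm:kernels}
The worst-case distortion needed to embed $n$ random variables, with the
variation of information, into Hilbert space is $\Theta(\log n)$. The same holds
for embeddings into $\ell_1$. The lower bounds are attained by linear functions
of independent uniform bits.
\end{theorem}

The proof exhibits an expander whose edges have bounded length in an
information distance, while typical pairs are at distance of order $\log n$.
The underlying contrast between expansion of graphs and of subspaces in positive
characteristic is familiar from the study of dimension expanders \cite{LZ}.

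The group $SL_3(\F_2[z])$ has Kazhdan's property (T) \cite{BHV}. We use the
standard consequence that it has a finite generating set $\Sigma$ and a
constant $C_0$ such that
\begin{equation}\label{eq:poincare}
\E_{g,g'\in G}\|\Phi(g)-\Phi(g')\|^2\le
C_0\,\E_{g\in G,\,s\in\Sigma}\|\Phi(gs)-\Phi(g)\|^2
\end{equation}
for every finite quotient $G$ and every map $\Phi$ from $G$ to a Hilbert space.

\begin{proof}[Proof of Theorem~\ref{thm:kernels}]
The upper bounds are Bourgain's theorem. Let $b\ge1$ bound the degrees of the
entries of the matrices in $\Sigma$, and let $m>b$. Write the field $\F$ with
$2^{2m}$ elements as the quotient of $\F_2[z]$ by an irreducible polynomial of
degree $2m$. The group $G=SL_3(\F)$ is generated by elementary matrices, so it
is a quotient of $SL_3(\F_2[z])$. It has at most $2^{16m}$ elements.

Let $W\subseteq\F^3$ consist of the vectors whose entries are represented by
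polynomials of degree less than $m$. It has dimension $3m$ over $\F_2$. Put
$U_g=gW$, and let $d$ be the distance \eqref{eq:subspace}. Thus
\[
d(g,g')=6m-2\dim(gW\cap g'W).
\]
A generator $s\in\Sigma$ maps all vectors of degree less than $m-b$ into $W$.
Hence $\dim(sW\cap W)\ge3(m-b)$, and $d(gs,g)\le6b$.

On the other hand, $G$ is transitive on the nonzero vectors of $\F^3$, so
\[
\E_{g,g'}|gW\cap g'W|=1+\frac{(2^{3m}-1)^2}{2^{6m}-1}\le2 .
\]
By Jensen's inequality, $\E_{g,g'}\,d(g,g')\ge6m-2$.

An embedding of the distinct subspaces $U_g$ into Hilbert space with distortion
$D$ defines a map $\Phi$ on $G$. Then \eqref{eq:poincare} gives
$(6m-2)^2\le C_0D^2(6b)^2$. Every $\ell_1$ metric is a squared Hilbert distance,
so for $\ell_1$ it gives $6m-2\le6bC_0D$. In both cases $D=\Omega(m)$. Take
$m=\lfloor(\log_2n)/16\rfloor$.
\end{proof}

The same configuration occurs among strings. Restrict $s$ jointly incompressible
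linear functionals to $U_g$, and call the resulting string $x_g$. By symmetry
of information, $K(x_g|x_{g'})=\frac s2\,d(g,g')+O(\log s)$.

The example also constrains every positive definite kernel with unit diagonal,
whether or not it is a function of the distance. If such a kernel is at least
$1-\eta$ on all pairs at distance at most $6b$, then \eqref{eq:poincare} forces
its average over all pairs to be at least $1-C_0\eta$. This holds although the
average distance tends to infinity with $m$.

\section{A limit on submodular arguments}
\label{sec:limits}

One might hope to extend Lemma~\ref{lem:linear} from $\cL$ to $\cP$. The
following construction rules this out.

\begin{prop}\label{prop:log}
For every metric space $(T,\rho)$ there is an information function $h$ with
$d_h(x,y)=2\ln(8+4\rho(x,y))$ for all $x\ne y$.
\end{prop}

\begin{proof}
Let $w=1+\rho$ and $Z(S)=\sum_{x,y\in S}w(x,y)$, where the sum is over ordered
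pairs. Put $h(S)=\ln(|S|\,Z(S))$. This function is monotone and has the stated
distance. It suffices to check submodularity for $S\cup\{u\}$ and
$S\cup\{v\}$, where $|S|=m\ge1$ and $u,v\notin S$ are distinct.

Write $Z=Z(S)$, $a=1+2\sum_{x\in S}w(u,x)$ and $b=1+2\sum_{x\in S}w(v,x)$. The
triangle inequality for $w$ gives $a,b\ge Z/m$ and $2w(u,v)\le(a+b)/m$. Hence
\[
2w(u,v)Z-ab\le\frac{Z^2}{m^2}-\Big(a-\frac Zm\Big)\Big(b-\frac Zm\Big)
\le\frac{Z^2}{m^2},
\]
and therefore
\[
\frac{Z(S)\,Z(S\cup\{u,v\})}{Z(S\cup\{u\})\,Z(S\cup\{v\})}
=1+\frac{2w(u,v)Z-ab}{(Z+a)(Z+b)}\le1+\frac1{(m+1)^2}.
\]
The corresponding ratio of cardinalities is $1-1/(m+1)^2$. The product of the
two ratios is at most $1$, as required.
\end{proof}

Apply this to $(\Z/2\ell\Z)^k$ with the maximum of the cyclic distances. It
shows that every cube inequality for $\cP$ has $B\ge\ln(8+4\ell)/\ln12$. So the
inequality with $B=5$ is not a consequence of submodularity when $\ell$ is
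large. Cube inequalities with $B=\ell^{o(1)}$ are not excluded. By
Proposition~\ref{prop:amplify} they would raise the exponent in
Theorem~\ref{thm:general} to $1$, however fast $k$ grows with $\ell$.

\section{Conclusions}

Information distances and Euclidean distances are as far apart as Bourgain's
theorem allows, yet information distances cannot represent arbitrary metrics
without a polylogarithmic loss. For linear measures of information, the
worst-case loss has the same exponent as for Hilbert space.

The remaining question is the exact exponent for Shannon entropy, Kolmogorov
complexity and general submodular functions. It lies between $1/2$ and $1$.
Entropy obeys inequalities beyond submodularity, so the answer for entropy may
differ from the answer for the whole class $\cP$.

\begin{thebibliography}{99}

\bibitem{Meila} M. Meil\u{a}, Comparing clusterings---an information based
distance, J. Multivariate Anal. \textbf{98}, 873 (2007).

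\bibitem{Bennett} C. H. Bennett, P. G\'acs, M. Li, P. M. B. Vit\'anyi, and
W. H. Zurek, Information distance, IEEE Trans. Inf. Theory \textbf{44}, 1407
(1998).

\bibitem{Similarity} M. Li, X. Chen, X. Li, B. Ma, and P. M. B. Vit\'anyi, The
similarity metric, IEEE Trans. Inf. Theory \textbf{50}, 3250 (2004).

\bibitem{CV} R. Cilibrasi and P. M. B. Vit\'anyi, Clustering by compression,
IEEE Trans. Inf. Theory \textbf{51}, 1523 (2005).

\bibitem{Hutter} M. Hutter, Properties of algorithmic information distance,
arXiv:2507.21988 (2025).

\bibitem{Hou} F. Hou, Complete bipartite embeddings, lattice non-embeddability,
and non-Euclidean powers of information distance, arXiv:2609.38919 (2026).

\bibitem{Bourgain} J. Bourgain, On Lipschitz embedding of finite metric spaces
in Hilbert space, Israel J. Math. \textbf{52}, 46 (1985).

\bibitem{LLR} N. Linial, E. London, and Y. Rabinovich, The geometry of graphs
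and some of its algorithmic applications, Combinatorica \textbf{15}, 215
(1995).

\bibitem{FritzChaves} T. Fritz and R. Chaves, Entropic inequalities and
marginal problems, IEEE Trans. Inf. Theory \textbf{59}, 803 (2013).

\bibitem{Chaves} R. Chaves, L. Luft, T. O. Maciel, D. Gross, D. Janzing, and
B. Sch\"olkopf, Inferring latent structures via information inequalities, in
\emph{Proc. 30th Conference on Uncertainty in Artificial Intelligence} (2014).

\bibitem{BT2} D. Bryant and P. F. Tupper, Submodular and strongly submodular
functions and diversities, arXiv:2608.11468 (2026).

\bibitem{HRSV} D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin,
Inequalities for Shannon entropy and Kolmogorov complexity, J. Comput. Syst.
Sci. \textbf{60}, 442 (2000).

\bibitem{LV} M. Li and P. M. B. Vit\'anyi, \emph{An Introduction to Kolmogorov
Complexity and Its Applications}, 4th ed. (Springer, 2019).

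\bibitem{MN} M. Mendel and A. Naor, Metric cotype, Ann. of Math. \textbf{168},
247 (2008).

\bibitem{BL} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear
Functional Analysis}, Vol.~1 (American Mathematical Society, 2000).

\bibitem{BH} M. R. Bridson and A. Haefliger, \emph{Metric Spaces of
Non-Positive Curvature} (Springer, 1999).

\bibitem{HKS} T. Haettel, D. Kielak, and P. Schwer, The 6-strand braid group is
CAT(0), Geom. Dedicata \textbf{182}, 263 (2016).

\bibitem{CCHO} J. Chalopin, V. Chepoi, H. Hirai, and D. Osajda, Weakly modular
graphs and nonpositive curvature, Mem. Amer. Math. Soc. \textbf{268} (2020).

\bibitem{HH} M. Hamada and H. Hirai, Computing the nc-rank via discrete convex
optimization on CAT(0) spaces, SIAM J. Appl. Algebra Geom. \textbf{5}, 455
(2021).

\bibitem{EMN} A. Eskenazis, M. Mendel, and A. Naor, Nonpositive curvature is
not coarsely universal, Invent. Math. \textbf{217}, 833 (2019).

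\bibitem{LZ} A. Lubotzky and E. Zelmanov, Dimension expanders, J. Algebra
\textbf{319}, 730 (2008).

\bibitem{BHV} B. Bekka, P. de la Harpe, and A. Valette, \emph{Kazhdan's
Property (T)} (Cambridge University Press, 2008).

\bibitem{BT1} D. Bryant and P. Tupper, Linear and sublinear diversities,
arXiv:2412.07092.

\end{thebibliography}

\section{Supplemental Material}

Here we prove Lemma~\ref{lem:flat}. Integral representations of this kind are
known for set functions that are additive under Minkowski sums, by an argument
going back to Firey; see \cite[Theorem 5]{BT1}. We cannot assume additivity and
work from submodularity instead. Lemma~\ref{lem:hull} shows that $\delta$
depends only on convex hulls. Lemma~\ref{lem:gradient} shows that its gradient
with respect to a point depends only on the normal cone at that point. We then
build the measure from the gradients of polytopes that approximate a ball.

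Throughout, $\delta$ satisfies the hypotheses of Lemma~\ref{lem:flat}, and
$|\cdot|$ is the Euclidean norm. Homogeneity and translation invariance imply
that $\delta$ vanishes on singletons. Put $N(v)=\delta(\{0,v\})$. Then
$\delta(y|x)=N(y-x)$, the function $N$ is a seminorm, and
$d_\delta(0,v)=2N(v)$.

\begin{lemma}\label{lem:hull}
The value $\delta(S)$ depends only on $\conv S$.
\end{lemma}

\begin{proof}
If $y$ lies on the segment between $x$ and $z$, then
\[
\delta(\{x,y,z\})\le N(y-x)+N(z-y)=N(z-x)=\delta(\{x,z\}).
\]
Hence $\delta(y|x,z)=0$, and so $\delta(y|S)\le\delta(x|S)+\delta(z|S)$. The set
$\{y:\delta(y|S)=0\}$ is therefore convex, and it contains $S$. If
$\conv S=\conv S'$, it follows that $\delta(S)=\delta(S\cup S')=\delta(S')$.
\end{proof}

We may thus write $\delta(P)$ and $\delta(y|P)$ for a polytope $P$. As $P$
grows, the first is nondecreasing and the second is nonincreasing.

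For a tuple $y=(y_1,\dots,y_m)$ of points, let
$F(y)=\delta(\{y_1,\dots,y_m\})$. Since $|F(y)-F(y')|\le\sum_iN(y_i-y_i')$, the
function $F$ is Lipschitz. By Rademacher's theorem it is differentiable almost
everywhere. Call $y$ \emph{regular} if $F$ is differentiable at $y$ and the
convex hull of $y$ has nonempty interior. In that case let $g_i(y)\in\R^k$ be
the gradient of $F$ with respect to $y_i$. For any tuple $y$, define the normal
cones
\[
\cN_i(y)=\{u\in\R^k:\ip u{y_i}\ge\ip u{y_j}\text{ for all }j\}.
\]

\begin{lemma}\label{lem:gradient}
Let $y$ and $y'$ be regular. Then:
\begin{enumerate}
\item[(a)] $\sum_i\ip{g_i(y)}{y_i}=F(y)$;
\item[(b)] $g_i(y)\in\cN_i(y)$;
\item[(c)] if $\cN_i(y)=\cN_i(y')$, then $g_i(y)=g_i(y')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Euler's identity for the homogeneous function $F$.

Let $P$ be the convex hull of $y$, and let $C$ be the cone generated by the
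vectors $y_j-y_i$. The closed cones $C$ and $\cN_i(y)$ are polar to each other.
Take $w=\sum_{j\ne i}\lambda_j(y_j-y_i)\in C$, with all $\lambda_j\ge0$. For
$\tau>0$,
\[
\Big(1+\tau\sum_{j\ne i}\lambda_j\Big)y_i
=(y_i-\tau w)+\tau\sum_{j\ne i}\lambda_jy_j .
\]
So if we replace $y_i$ by $y_i-\tau w$, the new hull still contains $y_i$. By
Lemma~\ref{lem:hull}, this replacement increases $F$ by exactly
\[
\delta(y_i-\tau w\,|\,P)=\tau\,\delta\big(-w\,\big|\,\tau^{-1}(P-y_i)\big).
\]
Dividing by $\tau$ and letting $\tau\to0$, we find
\begin{equation}\label{eq:gradient}
-\ip{g_i(y)}w=\lim_{a\to\infty}\delta\big(-w\,\big|\,a(P-y_i)\big)\ge0
\qquad(w\in C).
\end{equation}
This proves (b).

For (c), let $P'$ be the hull of $y'$. The polytopes $P-y_i$ and $P'-y_i'$
contain the origin and generate the same cone $C$. So each is contained in a
dilate of the other. By monotonicity in the conditioning polytope, they give
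the same limit in \eqref{eq:gradient}. Thus $g_i(y)-g_i(y')$ is orthogonal to
$C$. Since $C$ has nonempty interior, the difference is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $\kappa=\delta([-1,1]^k)$, and write $a^+=\max\{a,0\}$.

\emph{The measure.} Fix $0<\eta<1/2$. Consider the tuples $x=(x_1,\dots,x_m)$
of points in the open unit ball such that every unit vector is at distance less
than $\eta$ from some $x_i$. For large $m$ they form a nonempty open set. By
Rademacher's and Fubini's theorems, we can choose $x$ in this set with two
further properties. The function $F$ is differentiable at $x$. And for every
$s\in(\Q^k)^m$, it is differentiable at $x+\tau s$ for almost every $\tau$.

For each unit vector $u$ we have $\max_j\ip u{x_j}\ge1/2$, so $x$ is regular.
Let $\mu_\eta$ be the measure that puts mass $|g_i(x)|$ at $g_i(x)/|g_i(x)|$,
for each $i$ with $g_i(x)\ne0$. By Lemma~\ref{lem:gradient}(b),
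$\ip{g_i(x)}{x_i}\ge|g_i(x)|/2$. By part (a), the total mass is at most
$2F(x)\le2\kappa$. Hence $\mu_\eta$ converges weakly to a finite measure $\mu$
along some sequence $\eta\to0$.

\emph{Stretching the polytope.} Fix a nonzero $v\in\Q^k$ and let $L=|v|$. Take
$\eta$ so small that $\eta(1+L)\le1/2$, and put $\theta=\sqrt{2\eta(1+L)}$.
Define
\[
s_i=\begin{cases}v&\text{if }\ip{x_i}v>0,\\0&\text{otherwise,}\end{cases}
\qquad y(\tau)=x+\tau s\quad(0\le\tau\le1).
\]
Let $u$ be a unit vector, and choose $j$ with $|u-x_j|<\eta$. Then
$\ip u{x_j}\ge1-\eta$. In both cases of the definition of $s_j$ we also have
$\ip u{s_j}\ge\ip uv^+-\eta L$. Therefore
\begin{equation}\label{eq:support}
\max_j\ip u{y_j(\tau)}\ge1-\eta(1+L)+\tau\ip uv^+\ge\tfrac12 .
\end{equation}
In particular, $y(\tau)$ is regular for almost every $\tau$. For these $\tau$,
Lemma~\ref{lem:gradient}(a,b) gives
\begin{equation}\label{eq:mass}
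\sum_i|g_i(y(\tau))|\le2F(y(\tau))\le2(1+L)\kappa .
\end{equation}
For every $i$ we have $\ip u{s_i}\le\ip uv^+$. So if $u\in\cN_i(y(\tau))$, then
\eqref{eq:support} implies $\ip u{x_i}\ge1-\eta(1+L)$. As $|x_i|\le1$, we
conclude that, for every $\tau\in[0,1]$,
\begin{equation}\label{eq:close}
|u-x_i|\le\theta\quad\text{for every unit vector }u\in\cN_i(y(\tau)).
\end{equation}

\emph{The derivative along the stretch.} Call an index $i$ \emph{stable} if
$|\ip{x_i}v|>2\theta L$. We claim that the normal cone of a stable index does
not depend on $\tau$. Let $u\in\cN_i(y(\tau))$ be a unit vector, let
$\tau'\in[0,1]$, and choose $j$ with $u\in\cN_j(y(\tau'))$. By
\eqref{eq:close}, $|x_i-x_j|\le2\theta$. Stability then gives $s_i=s_j$, so
\[
\ip u{y_i(\tau')-y_j(\tau')}=\ip u{y_i(\tau)-y_j(\tau)}\ge0 .
\]
Thus $u\in\cN_i(y(\tau'))$, which proves the claim.

Let $y(\tau)$ be regular. If $i$ is stable, Lemma~\ref{lem:gradient}(c) gives
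$g_i(y(\tau))=g_i(x)$. If this vector is nonzero, \eqref{eq:close} shows that
$\ip{g_i(x)}v$ has the sign of $\ip{x_i}v$. Hence
\[
\ip{g_i(y(\tau))}{s_i}=\ip{g_i(x)}v^+\qquad(i\text{ stable}).
\]
If $i$ is not stable, \eqref{eq:close} gives $|\ip gv|\le3\theta L|g|$ for both
$g=g_i(y(\tau))$ and $g=g_i(x)$. We sum over $i$ and use \eqref{eq:mass}. For
almost every $\tau$,
\begin{equation}\label{eq:derivative}
\Big|\frac d{d\tau}F(y(\tau))-\int\ip uv^+d\mu_\eta(u)\Big|
\le12\,\theta L(1+L)\kappa .
\end{equation}

\emph{The endpoints.} We have $0\le F(y(0))\le\kappa$. At the other end,
\[
F(y(1))\le\delta(\{0,v\})+\delta(\{x_i\}_i\,|\,0)+\delta(\{x_i+v\}_i\,|\,v)
\le N(v)+2\kappa .
\]
Points of $x$ near $v/L$ and $-v/L$ provide indices with $s_i=v$ and $s_j=0$.
Hence $F(y(1))\ge N(v+x_i-x_j)\ge N(v)-\kappa$. Together these bounds give
\[
|F(y(1))-F(y(0))-N(v)|\le2\kappa .
\]

The function $\tau\mapsto F(y(\tau))$ is Lipschitz, so we may integrate
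\eqref{eq:derivative} over $[0,1]$. Letting $\eta\to0$ along the chosen
sequence, we obtain
\[
\Big|N(v)-\int\ip uv^+d\mu(u)\Big|\le2\kappa\qquad\text{for every }v\in\Q^k .
\]
Neither $\mu$ nor $\kappa$ depends on $v$, and the left side is positively
homogeneous in $v$. Replacing $v$ by large integer multiples shows that it is
zero. By continuity, $N(v)=\int\ip uv^+d\mu(u)$ for all $v\in\R^k$. Finally,
\[
d_\delta(0,v)=N(v)+N(-v)=\int|\ip uv|\,d\mu(u). \qedhere
\]
\end{proof}

\end{document}
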